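\documentclass[pre,aps,10pt,notitlepage,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{A Direct Proof of State Evolution for Approximate Survey Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antenucci, Krzakala, Urbani and Zdeborov\'a showed that approximate survey propagation (ASP) for rank-one matrix estimation follows the one-step replica symmetry breaking (1RSB) equations. They obtained this from the general state evolution theorem for approximate message passing. We give a short proof that assumes no result on message passing. It uses the rotational invariance of the noise, one law of large numbers and one Gaussian integration by parts. Each iterate is, up to a residual, the signal plus a linear combination of a few Gaussian vectors. The point of the proof is that the coefficients of this combination never have to be determined: they stay in a compact set, and the Onsager term cancels the residual at every limit point. We therefore need no covariance between different times, no non-degeneracy condition, no auxiliary iteration and no propagation of error bounds. The convergence is almost sure, and the hypotheses on the denoisers and test functions are weaker than the original ones.
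\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{General motivation}

The behaviour of approximate message passing (AMP) \cite{TAP77,DMM09} on a large random instance is predicted by a scalar recursion, its \emph{state evolution}. In \cite{AKUZ19} this was put to use for glassy inference problems. That work introduces the ASP algorithm, and its main theorem (Theorem~2 there) says that the state evolution of ASP is the 1RSB recursion of spin glass theory. The 1RSB equations thus acquire a meaning that does not depend on replicas.

The proof in \cite{AKUZ19} writes ASP as an AMP iteration and quotes the state evolution theorem for spiked matrices \cite{RF12,DM14,DAM15}, which rests in turn on \cite{Bol14,BM11,JM13}. All the difficulty lies in these quoted results. The statement involves one time and two order parameters, but the standard proofs go through the joint law of the whole trajectory and must deal with the possible degeneracy of its covariance.

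Here we show that this detour is unnecessary. The complete proof is in Secs.~\ref{sec:noise}--\ref{sec:induction}. It consists of two short probabilistic lemmas and a deterministic induction, carried out on the iterates of the algorithm themselves.

\subsection{The rank-one estimation model and notation}
\label{sec:model}

A signal $x\in\R^N$ is observed through the matrix
\begin{equation}
Y=\frac{xx^\top}{\sqrt N}+\sqrt{\Delta_0}\,\xi\,,
\end{equation}
where $\xi$ is symmetric with independent entries $\xi_{ij}\sim\Nor(0,1+\delta_{ij})$, $i\le j$. The algorithm assumes a noise variance $\Delta>0$ and a prior $P_X$, which may differ from the true variance $\Delta_0$ and the true prior $P_0$. We set $S=Y/\Delta$, so that
\begin{equation}
A:=\frac{S}{\sqrt N}=\frac{xx^\top}{N\Delta}+\sigma W\,,\qquad
W=\frac{\xi}{\sqrt N}\,,\qquad \sigma=\frac{\sqrt{\Delta_0}}{\Delta}\,.
\label{eq:A}
\end{equation}
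The matrix $W$ belongs to the Gaussian orthogonal ensemble (GOE).

Limits are taken as $N\to\infty$, and functions act on vectors entry by entry. For $u,v\in\R^N$ we write
\[
\av{u}=\frac1N\sum_i u_i\,,\qquad \av{u,v}=\frac1N\sum_i u_iv_i\,,\qquad \|u\|^2=\av{u,u}\,,
\]
and $u\approx v$ means $\|u-v\|\to0$. Orthonormality in $\R^N$ refers to this normalized product. In spaces of fixed dimension we use the ordinary product $a\cdot b$ and norm $|a|$.

Let $v=(v_1,\dots,v_d)$ be vectors of $\R^N$, with $d$ fixed, and let $U$ be a square integrable random vector of $\R^d$. We write $v\Rightarrow U$ if
\begin{equation}
\av{\psi(v_1,\dots,v_d)}\to\E\,\psi(U)\quad\text{for every continuous $\psi$ with }\ \sup_y\frac{|\psi(y)|}{1+|y|^2}<\infty\,.
\label{eq:conv}
\end{equation}
This has two standard equivalent forms \cite[Definition~6.8 and Theorem~6.9]{Vil09}. One is that the empirical law of the $N$ points $(v_{1,i},\dots,v_{d,i})$ converges weakly to the law of $U$ and $\sum_k\|v_k\|^2\to\E|U|^2$. The other is that it converges in quadratic Wasserstein distance. It follows that, for a fixed matrix $L$,
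\begin{equation}
v\Rightarrow U\quad\text{and}\quad w_j\approx\sum_kL_{jk}v_k\ \text{ for all } j\qquad\text{imply}\qquad w\Rightarrow LU\,.
\label{eq:rule}
\end{equation}
Indeed $Lv\Rightarrow LU$ by (\ref{eq:conv}), and matching equal indices $i$ couples the empirical laws of $w$ and $Lv$ at vanishing cost.

\subsection{Proofs of state evolution and related work}

Conditioning a Gaussian matrix on the past of an iteration is Bolthausen's idea \cite{Bol14}. It was developed into a general theory in \cite{BM11,JM13} and streamlined in \cite{BMN20}; see \cite{FVRS22} for a review. Other routes use diagram expansions \cite{BLM15,JP24}, leave-one-out estimates \cite{BHX23} or Stein's method \cite{GSS23}. They avoid conditioning at the price of combinatorial estimates or bounds on derivatives of the iterates.

The two works closest to ours are those of Li and Wei \cite{LW22} and of Reeves \cite{Ree25}, the latter being the simplest complete proof that we know. Both orthogonalize the vectors to which the matrix is applied and add a little independent noise, so as to extract exactly Gaussian vectors; see also \cite{Lu21}. Our Lemma~\ref{lem:noise} is an asymptotic form of their construction (cf.\ \cite[Theorem~1]{LW22} and \cite[Sec.~3.1]{Ree25}). We prove it in full, but the idea is theirs. The splitting of an iterate into signal, Gaussian part and residual is also found in \cite{LW22}.

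Our contribution is the step from this construction to state evolution, which in both papers requires a substantial quantitative analysis. We replace that analysis by a compactness argument of a few lines. Sec.~\ref{sec:compare} gives a detailed comparison.

\section{Approximate survey propagation and its state evolution}

\subsection{Reminder of the ASP equations}

As in the proof of Theorem~2 of \cite{AKUZ19}, the algorithm starts from a vector $\hat x^1$, with $\hat x^0=0$ and $b^1=0$, and iterates
\begin{equation}
T^t=A\hat x^t-b^t\hat x^{t-1}\,,\qquad
\hat x^{t+1}=\eta_t(T^t)\,,\qquad
b^{t+1}=\sigma^2\av{\eta_t'(T^t)}\,.
\label{eq:ASP}
\end{equation}
The order parameters are $M^t=\av{x,\hat x^t}$ and $Q^t=\|\hat x^t\|^2$.

What distinguishes ASP is the choice of $\eta_t$. Fix the Parisi parameter $s$ and let
\[
\mathcal Z(H)=\int P_X(\mathrm dz)\,e^{Hz-V_1z^2/2}\,,\qquad \mu=(\log\mathcal Z)'\,.
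\]
Denote by $[F]=\E[\mathcal Z(H)^sF(H)]/\E[\mathcal Z(H)^s]$ the reweighted average over $H\sim\Nor(T,V_0)$. It defines three functions of $(T,V_1,V_0)$,
\begin{equation}
\eta=[\mu]\,,\qquad d_0=[\mu^2]-[\mu]^2\,,\qquad d_1=[\mu']\,.
\label{eq:functions}
\end{equation}
These are the updates of $\hat x$, $\Delta^{(0)}$ and $\Delta^{(1)}$ in \cite{AKUZ19}, cf.\ Appendix~\ref{app:functions}. The ASP denoiser is $\eta_t=\eta(\,\cdot\,,V_1^t,V_0^t)$, with the numbers $V_1^t,V_0^t$ defined below.

\subsection{The 1RSB state evolution equations}

Let $(X,\hat X)$ describe an entry of $(x,\hat x^1)$, with $X\sim P_0$, and let $G_0$ be an independent standard Gaussian variable. Starting from $m_1=\E[X\hat X]$ and $q_1=\E[\hat X^2]$, define
\begin{equation}
Z_t=\frac{m_t}{\Delta}X+\sigma\sqrt{q_t}\,G_0\,,\qquad
m_{t+1}=\E[X\eta_t(Z_t)]\,,\qquad q_{t+1}=\E[\eta_t(Z_t)^2]\,.
\label{eq:SE}
\end{equation}
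For ASP the recursion is completed, from initial values $D_0^1,D_1^1\ge0$, by
\begin{equation}
V_0^t=\sigma^2D_0^t\,,\qquad
V_1^t=\frac{D_0^t+D_1^t+q_t}{\Delta}-\sigma^2D_1^t\,,\qquad
D_j^{t+1}=\E\,d_j(Z_t,V_1^t,V_0^t)\,.
\label{eq:1RSB}
\end{equation}
Eqs.~(\ref{eq:SE})--(\ref{eq:1RSB}) are the 1RSB state evolution of \cite{AKUZ19}.\footnote{In the statement of Theorem~2 of \cite{AKUZ19} the variance is printed as $\Delta Q^t/\Delta^2$. We use the variance $\Delta_0Q^t/\Delta^2$ and the time indices of the state evolution equations derived in that paper.}

\begin{theorem}[State evolution for ASP]
\label{thm:main}
Assume that
\begin{itemize}
\item[(i)] $(x,\hat x^1)$ is independent of $\xi$, and $(x,\hat x^1)\Rightarrow(X,\hat X)$ almost surely;
\item[(ii)] each $\eta_t$ is continuously differentiable, with $|\eta_t(y)|\le C_t(1+|y|)$ and $|\eta_t'(y)|\le C_t(1+y^2)$.
\end{itemize}
Then almost surely, for every $t\ge1$ and every continuous $\psi$ of at most quadratic growth, the iterates (\ref{eq:ASP}) satisfy
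\begin{equation}
M^t\to m_t\,,\qquad Q^t\to q_t\,,\qquad \frac1N\sum_{i=1}^N\psi(T_i^t,x_i)\to\E\,\psi(Z_t,X)\,.
\end{equation}
\end{theorem}

The convergence in (i) holds when the pairs $(x_i,\hat x^1_i)$ are the first $N$ terms of an i.i.d.\ sequence with finite second moments. Condition (ii) is weaker than the Lipschitz continuity of $\eta_t$ and $\eta_t'$ required by the theorem quoted in \cite{AKUZ19}. It holds for every real $s$ whenever $P_X$ has bounded support, as in the planted Sherrington--Kirkpatrick model (Appendix~\ref{app:functions}). The test functions include all pseudo-Lipschitz functions of order two.

The proof uses nothing about $\eta_t$ except (ii), so it also establishes Theorem~1 of \cite{AKUZ19}. The form of ASP with site-dependent coefficients, which \cite{AKUZ19} replaces by (\ref{eq:ASP}) before the proof, is treated in Appendix~\ref{app:full}.

\section{The rigorous approach: a direct proof}

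\subsection{Action of the noise on the iterates}
\label{sec:noise}

The algorithm sees $W$ only through finitely many products $Wu$. The first lemma describes these products.

\begin{lemma}
\label{lem:noise}
Fix $n$ and let $N>n$. Let $\F_0$ be a $\sigma$-field independent of $W$, and let $u^1,\dots,u^n\in\R^N$ be such that $u^k$ is measurable with respect to $\F_0$ and $Wu^1,\dots,Wu^{k-1}$. On an enlarged probability space there exist orthonormal vectors $e_1,\dots,e_n$ whose span contains $u^1,\dots,u^n$, and vectors $g_1,\dots,g_n\sim\Nor(0,I_N)$ independent of each other and of $\F_0$, such that almost surely
\begin{equation}
Wu\approx\sum_{k=1}^n\av{e_k,u}\,g_k+\sum_{k=1}^n\av{g_k,u}\,e_k
\label{eq:W}
\end{equation}
for every sequence of vectors $u$ in that span with $\|u\|$ bounded.
\end{lemma}

\begin{proof}
Obtain $e_k$ from $u^k$ by the Gram--Schmidt procedure. If $u^k$ is already in the span of $e_1,\dots,e_{k-1}$, use instead the first coordinate vector that is not. Let $\Pi_k$ be the projection on $\{e_1,\dots,e_k\}^\perp$, and let $\F_k$ be generated by $\F_0$ and $We_1,\dots,We_k$. Then $e_k$ is $\F_{k-1}$-measurable. Put
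\[
h_k=\Pi_kWe_k\,,\qquad \rho_k=\av{e_k,We_k}\,.
\]
By symmetry of $W$, the product $\av{h_j,e_k}$ equals $\av{e_j,We_k}$ for $j<k$, and it vanishes for $j\ge k$. Hence
\begin{equation}
We_k=h_k+\rho_ke_k+\sum_{j=1}^n\av{h_j,e_k}\,e_j\,.
\label{eq:exact}
\end{equation}

We claim that, given $\F_k$, the operator $\Pi_kW\Pi_k$ is a GOE on the range of $\Pi_k$. This means that its matrix $B$ in an orthonormal basis has independent entries $B_{ij}\sim\Nor(0,(1+\delta_{ij})/N)$, $i\le j$. The choice of basis is irrelevant, since the density is proportional to $e^{-N\operatorname{Tr}B^2/4}$. The claim holds for $k=0$. Assume it for $k-1$, condition on $\F_{k-1}$, and take a basis that begins with $e_k$. The corner, the rest of the first column and the remaining block of $B$ are independent. In other words,
\begin{equation}
\rho_k\sim\Nor(0,2/N)\,,\qquad h_k\sim\Nor(0,\Pi_k)\,,\qquad \Pi_kW\Pi_k\sim\text{GOE}
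\label{eq:blocks}
\end{equation}
are independent given $\F_{k-1}$. By (\ref{eq:exact}), $\F_k$ is generated by $\F_{k-1}$, $\rho_k$ and $h_k$, so the claim holds for $k$.

Now fill in the $k$ directions missing from $h_k$. Take i.i.d.\ variables $\gamma_{kj}\sim\Nor(0,1/N)$, independent of everything else, and set
\[
g_k=h_k+\sum_{j\le k}\gamma_{kj}\,e_j\,.
\]
Conditioning on $\F_{k-1}$ and on the $\gamma_{lj}$ with $l<k$ fixes $g_1,\dots,g_{k-1}$, and makes $g_k$ a centered Gaussian vector of covariance $\Pi_k+(I_N-\Pi_k)=I_N$. So the $g_k$ have the stated joint law.

By the Gaussian tail bound and the Borel--Cantelli lemma, all $\rho_k$ and $\gamma_{kj}$ tend to zero almost surely. Then $g_k\approx h_k$ for all $k$, and (\ref{eq:exact}) becomes (\ref{eq:W}) for $u=e_k$. The general case follows by linearity.
\end{proof}

\subsection{The law of large numbers}

\begin{lemma}
\label{lem:lln}
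Assume (i), and let $g_1,\dots,g_n\sim\Nor(0,I_N)$ be independent of each other and of $(x,\hat x^1)$. Then almost surely
\begin{equation}
(x,\hat x^1,g_1,\dots,g_n)\Rightarrow(X,\hat X,G)\,,
\label{eq:lln}
\end{equation}
where $G=(G_1,\dots,G_n)\sim\Nor(0,I_n)$ is independent of $(X,\hat X)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be continuous with compact support, and let $\bar\varphi(y,z)=\E\,\varphi(y,z,G)$, a bounded continuous function. Given $(x,\hat x^1)$, the quantity $\av{\varphi(x,\hat x^1,g_1,\dots,g_n)}$ is an average of $N$ independent bounded terms, with mean $\av{\bar\varphi(x,\hat x^1)}$. By Hoeffding's inequality and Borel--Cantelli, its distance to this mean tends to zero almost surely. By (i) the mean tends to $\E\,\varphi(X,\hat X,G)$. Taking a countable uniformly dense family of such $\varphi$ gives almost sure weak convergence. The second moments converge too, by (i) and because $\|g_k\|^2\to1$ almost surely by the $\chi^2$ tail bound.
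\end{proof}

\subsection{Proof of the state evolution}
\label{sec:induction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (\ref{eq:A}), the iteration reads
\begin{equation}
T^t=\frac{M^t}{\Delta}\,x+\sigma W\hat x^t-b^t\hat x^{t-1}\,.
\label{eq:T}
\end{equation}
So for any fixed $n$, Lemma~\ref{lem:noise} applies to $u^k=\hat x^k$, with $\F_0$ generated by $(x,\hat x^1)$. Fix an outcome for which (\ref{eq:W}) and (\ref{eq:lln}) hold. \emph{The rest of the proof is deterministic.}

For $1\le t\le n$ define $a^t,r^t\in\R^n$, with $a^0=0$, by
\[
a_k^t=\av{e_k,\hat x^t}\,,\qquad r_k^t=\sigma\av{g_k,\hat x^t}-b^ta_k^{t-1}\,.
\]
Thus $\hat x^t=\sum_ka^t_ke_k$ and $|a^t|^2=Q^t$. We prove by induction that
\begin{equation}
M^t\to m_t\,,\qquad Q^t\to q_t\,,\qquad r^t\to0\,.
\label{eq:H}
\end{equation}
For $t=1$ this follows from (\ref{eq:lln}), since $\E[G\hat X]=0$.

Assume (\ref{eq:H}) for some $t<n$. Inserting (\ref{eq:W}) into (\ref{eq:T}) gives
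\begin{equation}
T^t\approx\frac{M^t}{\Delta}\,x+\sigma\sum_ka_k^t\,g_k+\sum_kr_k^t\,e_k
\approx\frac{m_t}{\Delta}\,x+\sigma\sum_ka_k^t\,g_k\,.
\label{eq:decomp}
\end{equation}
Since $|a^t|^2\to q_t$, every subsequence of values of $N$ has a further subsequence along which $a^t$ converges to some $\alpha\in\R^n$ with $|\alpha|^2=q_t$. Along it we may replace $a^t$ by $\alpha$ in (\ref{eq:decomp}). Then (\ref{eq:rule}) and (\ref{eq:lln}) give
\begin{equation}
(T^t,x,g_1,\dots,g_n)\Rightarrow(Z,X,G)\,,\qquad Z=\frac{m_t}{\Delta}X+\sigma\,\alpha\cdot G\,.
\label{eq:joint}
\end{equation}
Whatever the direction of $\alpha$, the pair $(Z,X)$ has the law of $(Z_t,X)$. By (ii), the expressions $X\eta_t(Z)$, $\eta_t(Z)^2$, $\eta_t'(Z)$ and $G_k\eta_t(Z)$ are continuous in $(Z,X,G)$ and of at most quadratic growth. Using the first two as test functions in (\ref{eq:joint}), we get
\begin{equation}
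(T^t,x)\Rightarrow(Z_t,X)\,,\qquad M^{t+1}\to m_{t+1}\,,\qquad Q^{t+1}\to q_{t+1}\,.
\label{eq:step1}
\end{equation}
Using the last two, we get
\begin{equation}
r_k^{t+1}=\sigma\av{g_k,\eta_t(T^t)}-\sigma^2\av{\eta_t'(T^t)}\,a^t_k
\ \to\ \sigma\,\E[G_k\eta_t(Z)]-\sigma^2\alpha_k\,\E[\eta_t'(Z)]=0\,,
\label{eq:step2}
\end{equation}
where the final equality is Gaussian integration by parts in $G_k$.

The limits in (\ref{eq:step1}) and (\ref{eq:step2}) do not depend on the subsequence, so they hold along the full sequence. This completes the induction, and (\ref{eq:H}) and (\ref{eq:step1}) prove the theorem for $t<n$. As $n$ is arbitrary, the theorem follows.
\end{proof}

The subsequence and the vector $\alpha$ depend on the outcome. This is harmless, because for that outcome (\ref{eq:lln}) holds for all test functions at once. For the same reason, the dependence of the coefficients $a^t_k$ on the vectors $g_k$ never has to be examined.

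\subsection{Comparison with earlier proofs}
\label{sec:compare}

The proof above omits four steps that account for much of the work in earlier ones.

\emph{Identifying the coefficients.} The proofs in \cite{BM11,JM13,BMN20} follow the Gram matrix of all the iterates and invert it. The one in \cite{Ree25} builds a Gaussian process from the Cholesky factor of the limiting covariance and controls its mismatch with the empirical Gram matrix. We use only the length of $a^t$, which is $\sqrt{Q^t}$.

\emph{Removing degeneracy.} Those operations need a positive definite covariance, which is not a hypothesis of the theorem. The error bounds of \cite{Ree25} assume it, while \cite{JM13,BMN20} reach the general case by perturbing the denoisers and taking a second limit. Eqs.~(\ref{eq:joint})--(\ref{eq:step2}) hold for every $\alpha$, including $\alpha=0$, so there is no special case.

\emph{Comparing two iterations.} In \cite{DM14,DAM15} the spiked iteration is compared with one driven by $W$ alone. In \cite{BMN20,Ree25} the algorithm is compared with an auxiliary process. Such comparisons use Lipschitz continuity and a bound on the norm of $W$. We use neither: the spike and the empirical Onsager coefficient stay in (\ref{eq:T}) throughout.

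\emph{Estimating the residual.} Like us, \cite{LW22} leaves the coefficients random. The residual is then bounded recursively, assuming three bounded derivatives of $\eta_t$ away from finitely many points and a list of uniform estimates (Assumption~2 there) that is checked model by model. Here the single limit (\ref{eq:step2}) does this job.

In return for their additional work, \cite{LW22,Ree25} obtain finite-size bounds, and \cite{BMN20,Ree25} allow non-separable denoisers. Our argument gives neither, and neither is part of the theorem of \cite{AKUZ19}.

The joint law of several times, on the other hand, comes out as a by-product. Along a subsequence on which $a^t\to\alpha^t$ for all $t<n$, Eq.~(\ref{eq:decomp}) shows that the $T^t$ converge jointly with $(x,\hat x^1)$ to $m_tX/\Delta+\sigma\alpha^t\cdot G$. Each product $\alpha^t\cdot\alpha^{t'}=\lim\av{\hat x^t,\hat x^{t'}}$ is determined by the limit law at earlier times, so by induction this law does not depend on the subsequence.

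\section{Conclusions and open questions}

The state evolution of ASP follows from the representation (\ref{eq:W}) of the noise. Its first sum gives the Gaussian field. Its second sum gives the Onsager reaction, after one integration by parts. Both statements hold whatever the coordinates of the iterate in the basis $e_1,\dots,e_n$, which is why compactness suffices.

The argument keeps the number of iterations fixed. It therefore does not describe how ASP leaves an uninformative initial condition, which is expected to take a time growing with $N$. Whether a comparably short proof exists in that regime, or for non-Gaussian noise, is left open.

\appendix

\section{The ASP functions for priors of bounded support}
\label{app:functions}

Let $P_X$ be supported in $[-K,K]$. Since $\mu$ and $\mu'$ are the mean and variance of a law on this interval, $|\eta|\le K$ and $0\le d_0,d_1\le K^2$. Moreover $|\log\mathcal Z(H)|\le K|H|+K^2|V_1|/2$. Writing $H=T+\sqrt{V_0}\,G_0$, dominated convergence shows that $\eta,d_0,d_1$ are continuous on $\R\times\R\times[0,\infty)$ and allows differentiation under the average. This gives
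\begin{equation}
\partial_T\eta=[\mu']+s\left([\mu^2]-[\mu]^2\right)=d_1+s\,d_0\,,
\label{eq:derivative}
\end{equation}
which is bounded and continuous. Hence (ii) holds for every real $s$.

In \cite{AKUZ19} the updates are written in terms of $f_{\rm in}=\log\E[\mathcal Z(H)^s]$. Differentiating, and using the heat equation for the variable $V_0$, one finds
\[
\partial_Tf_{\rm in}=s[\mu]\,,\qquad
\partial_{V_1}f_{\rm in}=-\frac s2\,[\mu'+\mu^2]\,,\qquad
\partial_{V_0}f_{\rm in}=\frac s2\,[\mu'+s\mu^2]\,.
\]
For $s\ne0,1$ we thus recover the expressions used there:
\[
\eta=\frac1s\,\partial_Tf_{\rm in}\,,\qquad
d_0=\frac{2(\partial_{V_1}+\partial_{V_0})f_{\rm in}}{s(s-1)}-\eta^2\,,\qquad
d_1=\frac{2(\partial_{V_1}+\partial_{V_0})f_{\rm in}}{s(1-s)}-\frac2s\,\partial_{V_1}f_{\rm in}\,.
\]

\section{Equivalence with other forms of the algorithm}
\label{app:full}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the convention for the diagonal of $Y$ does not matter, and it justifies the passage to (\ref{eq:ASP}) from the form in which ASP is first derived in \cite{AKUZ19}. With $J_{ik}=S_{ik}^2/N$ and $\circ$ the entrywise product, that form is
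\begin{equation}
\begin{gathered}
\tilde T^t=A\tilde x^t-\tilde x^{t-1}\circ J(\delta_1^t+s\delta_0^t)\,,\qquad
\tilde V_0^t=J\delta_0^t\,,\qquad
\tilde V_1^t=\frac{\av{\delta_0^t+\delta_1^t}+\|\tilde x^t\|^2}{\Delta}\,\mathbf 1-J\delta_1^t\,,\\
(\tilde x^{t+1},\delta_0^{t+1},\delta_1^{t+1})=(\eta,d_0,d_1)(\tilde T^t,\tilde V_1^t,\tilde V_0^t)\,,
\end{gathered}
\label{eq:full}
\end{equation}
started from $\tilde x^0=0$, $\tilde x^1=\hat x^1$ and $\delta_j^1=D_j^1\mathbf 1$.

\begin{proposition}
Under (i) and (ii), the conclusion of Theorem~\ref{thm:main} also holds
\begin{itemize}
\item[(a)] for the iteration (\ref{eq:ASP}) run with any $\tilde A$ such that $\|\tilde A-A\|_\op\to0$ almost surely, in particular if the diagonal of $Y$ is set to zero or has noise variance $\Delta_0$;
\item[(b)] for the iteration (\ref{eq:full}), if the support of $P_X$ and the entries of $\hat x^1$ lie in a fixed bounded interval. In this case also $\av{\delta_j^t}\to D_j^t$ almost surely.
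\end{itemize}
\end{proposition}

\begin{proof}
All limits below are almost sure. We use three facts.

First, $\|A\|_\op\le\|x\|^2/\Delta+\sigma\|W\|_\op$ stays bounded, because $\mathbb P(\|W\|_\op>3)\le2e^{-N/4}$ \cite[Theorem~II.11]{DS01}.

Second, $\max_{ik}|\xi_{ik}|/\sqrt N\to0$ by the Gaussian tail bound. Also $\max_ix_i^2/N\to0$, since for every $R$ it is at most $R/N+\av{(x^2-R)_+}$, which tends to $\E(X^2-R)_+$. This shows that the two examples in (a) satisfy its hypothesis.

Third, for continuous $F$ of at most linear growth,
\begin{equation}
v\Rightarrow U\quad\text{and}\quad\tilde v\approx v\qquad\text{imply}\qquad F(\tilde v)\approx F(v)\,.
\label{eq:cont}
\end{equation}
Indeed $(v,\tilde v)\Rightarrow(U,U)$ by (\ref{eq:rule}), and $(F(y)-F(\tilde y))^2$ is an admissible test function.

By Theorem~\ref{thm:main} and (\ref{eq:rule}), it suffices in both cases to show that the modified iterates satisfy $\tilde x^t\approx\hat x^t$ and $\tilde T^t\approx T^t$.

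(a) Suppose that $\tilde x^l\approx\hat x^l$ for $l\le t$ and that $\tilde b^t$ and $b^t$ have the same finite limit, as is the case for $t=1$. The bound on $\|A\|_\op$ gives $\tilde T^t\approx T^t$, so $\tilde T^t\Rightarrow Z_t$. Hence $\tilde b^{t+1}$ and $b^{t+1}$ have the same finite limit, and $\tilde x^{t+1}\approx\hat x^{t+1}$ by (\ref{eq:cont}).

(b) We first show that $\|J-\sigma^2\mathbf 1\mathbf 1^\top/N\|_\op\to0$. We have
\[
J_{ik}-\frac{\sigma^2}{N}=\sigma^2\,\frac{\xi_{ik}^2-1}{N}+\frac{2\sigma\,x_ix_k\xi_{ik}}{\Delta N^{3/2}}+\frac{x_i^2x_k^2}{\Delta^2N^2}\,.
\]
Up to constants, the last two matrices have Frobenius norms at most $\|x\|^2\max_{ik}|\xi_{ik}|/\sqrt N$ and $\|x\|^2\max_ix_i^2/N$, which tend to zero. The diagonal of the first matrix tends to zero uniformly. Its off-diagonal part $B$ has independent centered entries, up to symmetry. A closed walk of six steps contributes to $\E\operatorname{Tr}B^6$ only if it uses each of its edges at least twice, and then it visits at most four sites. So $\E\|B\|_\op^6\le\E\operatorname{Tr}B^6=O(N^{-2})$, and $\|B\|_\op\to0$ by Borel--Cantelli.

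Now suppose that $\tilde x^l\approx\hat x^l$ for $l\le t$ and $\av{\delta_j^t}\to D_j^t$, as is the case for $t=1$. The entries of $\delta_j^t$ are bounded, so $J\delta_j^t\approx\sigma^2D_j^t\mathbf 1$, and therefore $\tilde V_j^t\approx V_j^t\mathbf 1$. For $t\ge2$, Theorem~\ref{thm:main} and (\ref{eq:derivative}) give $b^t\to\sigma^2(D_1^t+sD_0^t)$. Since $\tilde x^{t-1}$ has bounded entries, and vanishes for $t=1$, the Onsager terms of (\ref{eq:full}) and (\ref{eq:ASP}) differ by a vector of vanishing norm. Hence $\tilde T^t\approx T^t$.

Finally apply (\ref{eq:cont}) to $v=(T^t,V_1^t\mathbf 1,V_0^t\mathbf 1)$, with $F=\eta,d_0,d_1$ extended as even functions of $V_0$. Together with Theorem~\ref{thm:main}, this gives $\tilde x^{t+1}\approx\hat x^{t+1}$ and $\av{\delta_j^{t+1}}\to D_j^{t+1}$, which closes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{TAP77} D.~J. Thouless, P.~W. Anderson and R.~G. Palmer, \emph{Solution of `Solvable model of a spin glass'}, Philos. Mag. \textbf{35}, 593 (1977).

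\bibitem{DMM09} D.~L. Donoho, A.~Maleki and A.~Montanari, \emph{Message-passing algorithms for compressed sensing}, Proc. Natl. Acad. Sci. \textbf{106}, 18914 (2009).

\bibitem{AKUZ19} F.~Antenucci, F.~Krzakala, P.~Urbani and L.~Zdeborov\'a, \emph{Approximate survey propagation for statistical inference}, J. Stat. Mech. (2019) 023401; arXiv:1807.01296.

\bibitem{RF12} S.~Rangan and A.~K. Fletcher, \emph{Iterative estimation of constrained rank-one matrices in noise}, Proc. IEEE Int. Symp. Inf. Theory (2012).

\bibitem{DM14} Y.~Deshpande and A.~Montanari, \emph{Information-theoretically optimal sparse PCA}, Proc. IEEE Int. Symp. Inf. Theory (2014).

\bibitem{DAM15} Y.~Deshpande, E.~Abbe and A.~Montanari, \emph{Asymptotic mutual information for the two-groups stochastic block model}, arXiv:1507.08685.

\bibitem{Bol14} E.~Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Commun. Math. Phys. \textbf{325}, 333 (2014).

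\bibitem{BM11} M.~Bayati and A.~Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).

\bibitem{JM13} A.~Javanmard and A.~Montanari, \emph{State evolution for general approximate message passing algorithms, with applications to spatial coupling}, Inf. Inference \textbf{2}, 115 (2013).

\bibitem{Vil09} C.~Villani, \emph{Optimal Transport: Old and New} (Springer, 2009).

\bibitem{BMN20} R.~Berthier, A.~Montanari and P.-M. Nguyen, \emph{State evolution for approximate message passing with non-separable functions}, Inf. Inference \textbf{9}, 33 (2020).

\bibitem{FVRS22} O.~Y. Feng, R.~Venkataramanan, C.~Rush and R.~J. Samworth, \emph{A unifying tutorial on approximate message passing}, Found. Trends Mach. Learn. \textbf{15}, 335 (2022).

\bibitem{BLM15} M.~Bayati, M.~Lelarge and A.~Montanari, \emph{Universality in polytope phase transitions and message passing algorithms}, Ann. Appl. Probab. \textbf{25}, 753 (2015).

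\bibitem{JP24} C.~Jones and L.~Pesenti, \emph{Fourier analysis of iterative algorithms}, arXiv:2404.07881.

\bibitem{BHX23} Z.~Bao, Q.~Han and X.~Xu, \emph{A leave-one-out approach to approximate message passing}, arXiv:2312.05911.

\bibitem{GSS23} S.~Gufler, A.~Schertzer and M.~A. Schmidt, \emph{AMP algorithms and Stein's method: understanding TAP equations with a new method}, arXiv:2311.11924.

\bibitem{LW22} G.~Li and Y.~Wei, \emph{A non-asymptotic framework for approximate message passing in spiked models}, arXiv:2208.03313.

\bibitem{Ree25} G.~Reeves, \emph{Dimension-free bounds for generalized first-order methods via Gaussian coupling}, arXiv:2508.10782.

\bibitem{Lu21} Y.~M. Lu, \emph{Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles}, arXiv:2101.07464.

\bibitem{DS01} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I (North-Holland, 2001), p.~317.

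\end{thebibliography}

\end{document}
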